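\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\load}{\operatorname{load}}
\newcommand{\E}{\mathbb{E}}

\title{The Limits of Greedy Routing in the Multicommodity Flow Game Without Side Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stable agreement between network operators is most useful when it is also simple. We ask how much stability must be given up for simplicity in Papadimitriou's {\em multicommodity flow coalition game} without side payments. For paths and spiders, Beeson and Shepherd showed that nothing is lost. Their greedy algorithm reaches the core with one path per commodity, its flow is integral when the data are, and its stability is proved by binary dual certificates.

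We determine the worst-case cost of each of these three features on general $n$-node supply graphs, up to constant factors, when deviating coalitions may use arbitrary feasible flows. Single-path flows can always reach the $O(\sqrt n)$-approximate core, and a factor $\Omega(\sqrt n)$ is necessary already at treewidth two. With integer data there is always a stable integral routing of congestion $O(\log n)$, and congestion $\Omega(\log n)$ is necessary already on cubic graphs with unit capacities and demands. Finally, the best approximation to the core that binary certificates can establish in every game is $\Theta(\log n)$. The three upper bounds are existence results. They all come from one construction, an ordering of the players whose optimality implies a cut condition.
\end{abstract}

\section{Introduction}

\subsection{Coalition Games}

In a coalition game without side payments, each set $S$ of players has a set $\Pi(S)$ of payoff vectors that it can achieve alone. Let $V$ be the set of all players. A nonempty proper subset $S$ is a {\em breakaway set} for a vector $\pi\in\mathbb{R}^V_{\ge0}$ if some $\pi'\in\Pi(S)$ has $\pi'_v>\pi_v$ for every $v\in S$. We call $\pi$ {\em stable} if it has no breakaway set. The {\em core} consists of the stable vectors in $\Pi(V)$. For $\alpha\ge1$, the {\em $\alpha$-core} consists of those $\pi\in\Pi(V)$ for which $\alpha\pi$ is stable.

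A nonempty core says nothing about how complicated the strategies behind it are, or how hard it is to explain why they are stable. This leads to our question.

\medskip
\noindent{\bf Q.} {\em How close to the core can one get with simple strategies and simple proofs of stability?}

\subsection{The Multiflow Coalition Game}

The players are the $n$ nodes of an undirected {\em supply graph} $G=(V,E)$, and node $v$ has a finite {\em capacity} $c_v>0$. A {\em commodity graph} $H$ on $V$ has a finite {\em demand} $d_{uv}>0$ on each edge $uv$. We put $d_{uv}=0$ for all other pairs.

A {\em routing} $f$ assigns values $f_P\ge0$ to simple paths that join the ends of commodities, with at most $d_{uv}$ in total for commodity $uv$. The {\em load} of a node is $\load(u)=\sum_{P\ni u}f_P$, and the {\em congestion} is $\max_u\load(u)/c_u$. A {\em feasible flow} is a routing of congestion at most $1$. The payoff $\pi_v(f)$ is the total value of the paths that end at $v$, and $\Pi(S)$ is the set of payoff vectors of feasible flows in $G[S]$.

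We apply the words ``stable'' and ``in the $\alpha$-core'' to a routing when they apply to its payoffs. Deviations always use the original capacities, and they may be any feasible flows. Thus a stable routing of congestion $\gamma\ge1$, divided by $\gamma$, is in the $\gamma$-core.

The core of this game is never empty \cite{MS}. Beeson and Shepherd \cite{BS} compute core vectors on paths and spiders with an algorithm called {\sc incorporate}, which they state for every connected supply graph. It visits the commodities in a suitable order and sends as much of each as still fits on one path. Their method has three features.
\begin{enumerate}
\item The flow is {\em single-path}: each commodity uses at most one path.
\item If capacities and demands are integers, then the flow is {\em integral}: each $f_P$ is an integer.
\item Stability is proved by {\em binary certificates}, which we define in Section~\ref{sec:bin}.
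\end{enumerate}
We find how far each feature extends to general supply graphs, whatever algorithm is used.

\subsection{Single-Path Flows and Integral Flows}

In a forest every flow is single-path, so this restriction costs nothing. At treewidth two it is already as costly as it ever gets.

\begin{theorem}\label{thm:single}
\begin{enumerate}
\item[(a)] For all integers $m,q\ge1$ there is a game with $n=16mq^2+2$ players in which no feasible flow with at most $m$ paths per commodity is in the $\alpha$-core for any
\[
\alpha<q=\tfrac14\sqrt{(n-2)/m}.
\]
The supply graph has treewidth two and the commodity graph is a perfect matching.
\item[(b)] Every game has a single-path feasible flow in the $800\sqrt n$-core.
\end{enumerate}
\end{theorem}

With $m=1$, the two parts give the factor $\Theta(\sqrt n)$. With $q$ fixed, part (a) shows that a constant-factor approximation may require splitting a commodity over $\Omega(n)$ paths.

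For integral flows no factor $\alpha$ suffices, since an entire breakaway set may receive nothing. We therefore measure the extra capacity that is needed for exact stability.

\begin{theorem}\label{thm:integral}
\begin{enumerate}
\item[(a)] There is a constant $\kappa>0$ and, for infinitely many $n$, a game on a cubic graph with unit capacities and unit demands with the following property. Every integral routing of congestion at most $\kappa\log_2n$ has a breakaway set whose members all have payoff zero.
\item[(b)] Every game with integer capacities and demands has a stable integral routing of congestion at most $3\log_2n+3$.
\end{enumerate}
\end{theorem}

For large $n$, part (a) applies to the result of any sequence of greedy routing steps. No choice of order or paths puts that result in any approximate core.

\subsection{The Reach of Binary Certificates}\label{sec:bin}

Following \cite{BS}, a {\em certificate} for a coalition $S$ and a vector $\pi$ consists of nonnegative vectors $y,w$ on $S$, with $w\ne0$, and a nonnegative vector $z$ on the commodities inside $S$, such that
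\begin{align}
\sum_{x\in P}y_x+z_{uv}&\ge w_u+w_v
\quad\text{for each commodity $uv$ and each $uv$-path $P$ in $G[S]$,}\label{eq:path}\\
\sum_{v\in S}y_vc_v+\sum_{uv}z_{uv}d_{uv}&\le\sum_{v\in S}w_v\pi_v.\label{eq:total}
\end{align}
Summing \eqref{eq:path} over a feasible flow $g$ in $G[S]$ and applying \eqref{eq:total} gives $w\cdot\pi(g)\le w\cdot\pi$. So $S$ is not a breakaway set. The certificate is {\em binary} if $y$ and $w$ are $0/1$ vectors. We call $\pi$ {\em binary-certifiable} if every nonempty proper coalition has a binary certificate. It is equivalent to ask this only of connected coalitions, because a certificate for a component of $G[S]$ extends by zeros to $S$.

Beeson and Shepherd develop certificates for arbitrary supply graphs and suggest them as a tool for general instances. All the certificates they construct, including those of their Pre-Certificate Lemma, are binary. We show that certificates of this form stop at a logarithmic factor, even for fractional flows. Let $h_k=1+\frac12+\dots+\frac1k$.

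\begin{theorem}\label{thm:binary}
\begin{enumerate}
\item[(a)] In the games of Theorem~\ref{thm:integral}(a), if $f$ is a feasible flow and $\alpha\pi(f)$ is binary-certifiable, then $\alpha>\kappa\log_2n$.
\item[(b)] If some set of $k\ge1$ nodes contains an end of every commodity, then there is a feasible flow $f$ for which $2h_k\pi(f)$ is binary-certifiable. One may always take $k=n$.
\end{enumerate}
\end{theorem}

We prove the lower bounds in Section~\ref{sec:lower}. The upper bounds take two steps. In Section~\ref{sec:order} we associate a stable vector of {\em quotas} with each ordering of the players. If a small cut obstructs the quotas, then moving that cut to the front of the ordering reduces them. An optimal ordering therefore satisfies a cut condition. In Sections~\ref{sec:log} and~\ref{sec:sqrt} we turn this condition into a routing. Minimizing the sum of the quotas leads to the logarithmic bounds, and minimizing the sum of their squares leads to $\sqrt n$.

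\subsection{Related Work}

Papadimitriou \cite{P} proposed the game as a model of cooperation between autonomous systems. Markakis and Saberi \cite{MS} deduced that its core is nonempty from Scarf's theorem \cite{Sc}. That argument averages the flows of different coalitions, so it gives neither single paths nor integrality. Yamada and Karasawa \cite{YK} gave the first greedy construction of a core vector. Its extension in \cite{BS} is the work closest to ours. We know of no earlier bounds for the three restrictions above on general supply graphs.

Stabilizing a game on a graph by way of a hierarchy or of separators is an established idea. Demange \cite{D} uses hierarchies on trees. Meir et al.\ \cite{MZER} and Bousquet, Li and Vetta \cite{BLV} bound the subsidy needed in games with side payments by treewidth and related parameters. In our setting a player can only be paid in its own traffic, and this traffic uses the capacity of other players.

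The orders $\log n$ and $\sqrt n$ are familiar from flow-cut gaps \cite{LR,GVY} and from unsplittable flow \cite{CKS,SV}. Those results concern the routing of prescribed demands, or the total amount routed. A stable flow may serve very few of the demands, and the difficulty lies in choosing which. We do borrow several tools from that literature: expanders and region growing \cite{LR,GVY}, a growth threshold that depends on the volume as in Seymour \cite{Se}, the random partition of \cite{CKR} with its harmonic analysis \cite{FRT}, pipage rounding with a concave estimator \cite{AS,HO}, and randomized rounding \cite{RT}.

\subsection{Notation and Basics}

We write $c(U)=\sum_{u\in U}c_u$, and likewise for other vectors. We also write $d(v,U)=\sum_{u\in U}d_{uv}$ and $x^+=\max\{x,0\}$. If $d_{uv}>0$, then $u$ is a {\em partner} of $v$. Besides linear programming duality, we use two standard facts.

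\begin{lemma}[Expanders, see \cite{HLW}]\label{lem:exp}
There is $\eta\in(0,1]$ such that for infinitely many $n$ there is a cubic graph on $n$ nodes in which every set $U$ with $|U|\le n/2$ has at least $\eta|U|$ neighbours outside $U$.
\end{lemma}

\begin{lemma}[A form of Bennett's inequality, see {\cite[Theorem 2.9]{BLM}}]\label{lem:bennett}
Let $X$ be a sum of independent random variables $X_i\in[0,\Lambda]$ with $\sum_i\E X_i^2\le\nu$. Then for all $x>0$,
\[
\Pr[X\ge\E X+x]\le\Big(\frac{e\nu}{\Lambda x}\Big)^{x/\Lambda}.
\]
\end{lemma}

\section{Forcing a Breakaway Set}\label{sec:lower}

\subsection{Two Hubs and Proof of Theorem~\ref{thm:single}(a)}

Our example has two large players and many small ones. The large players cannot be paid well on few paths, and the small players cannot all be paid well at once.

Let $B=2mq$ and $N=8mq^2$. There are two hubs $s,t$ of capacity $B$, and nodes $u_i,v_i$ of capacity $1$ for $i=1,\dots,N$. The supply edges are $su_i$, $u_it$ and $sv_i$. Thus $G$ is $K_{2,N}$ with $N$ leaves attached to $s$, and it has treewidth two. The commodities are $st$, with demand $B$, and the pairs $u_iv_i$, with demand $1$.

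Let $f$ be a feasible flow with at most $m$ paths per commodity. Every $st$-path contains a node of capacity $1$, so
\[
\pi_s(f)=\pi_t(f)\le m.
\]
Let $x_i$ be the common payoff of $u_i$ and $v_i$. Every $u_iv_i$-path contains $s$, so $\sum_ix_i\le B$. Let $I$ index the $B$ smallest values $x_i$. Since $N\ge2B$, each $i\in I$ has
\[
x_i\le\frac{B}{N-B+1}<\frac{2B}{N}=\frac1{2q}.
\]

Consider the proper coalition $S=\{s,t\}\cup\{u_i,v_i:i\in I\}$. For each $i\in I$, it sends $\frac12$ on the path $s,u_i,t$ and $\frac12$ on the path $u_i,s,v_i$. The loads are $B$ at $s$, $B/2$ at $t$, $1$ at $u_i$ and $\frac12$ at $v_i$. No demand is exceeded, so this flow is feasible. Each hub receives $B/2=mq$ and every other member receives $\frac12$. Hence $S$ is a breakaway set for $\alpha\pi(f)$ whenever $\alpha<q$. \qed

\subsection{Expanders and Proof of Theorems~\ref{thm:integral}(a) and~\ref{thm:binary}(a)}

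Take $G$ from Lemma~\ref{lem:exp} with $n>20/\eta$ and $n\ge256$, and give every node capacity $1$. Let $L=\lfloor\log_2n\rfloor-3$, so that $L>\frac12\log_2n$. Every pair of nodes at distance at least $L$ is a commodity of demand $1$. Put $\kappa=\eta/20$.

Every flow path has more than $L$ nodes. A routing $f$ of congestion at most $\gamma$ therefore has total value at most $\gamma n/L$, and
\begin{equation}\label{eq:volume}
\sum_v\pi_v(f)\le2\gamma n/L.
\end{equation}
The right-hand side is less than $\eta n/5$ when $\gamma\le\kappa\log_2n$.

\begin{lemma}\label{lem:giant}
If $|X|\le1+\eta n/5$, then $G-X$ has a component $K$ in which every node has more than $n/4$ partners belonging to $K$.
\end{lemma}
\begin{proof}
We have $|X|<\eta n/4$. Suppose that every component of $G-X$ has at most $n/2$ nodes. Then some union $U$ of components has $n/4\le|U|\le n/2$: take a single component of size at least $n/4$ if there is one, and otherwise add components until the size reaches $n/4$. All outside neighbours of $U$ lie in $X$. So $|X|\ge\eta n/4$, a contradiction.

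Hence some component $K$ has more than $n/2$ nodes. Fewer than $2^{L+1}\le n/4$ nodes lie within distance $L-1$ of a given node of $G$, and all other nodes are its partners.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:integral}(a)]
Let $f$ be integral with congestion at most $\kappa\log_2n$. Every positive payoff is at least $1$, so by \eqref{eq:volume} fewer than $\eta n/5$ nodes have one. Let $X$ consist of these nodes and one more node, and take $K$ from Lemma~\ref{lem:giant}. It is a proper coalition whose members have payoff zero. For each commodity inside $K$, send $1/n^2$ along a path in $G[K]$. This flow is feasible and gives every member a positive payoff.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}(a)]
Suppose that $\pi=\alpha\pi(f)$ is binary-certifiable with $\alpha\le\kappa\log_2n$. By \eqref{eq:volume}, $\pi(V)<\eta n/5$.

Fix a node $v_0$ and let $S_0=V\setminus\{v_0\}$. While $S_i$ is nonempty, choose a binary certificate $y^i,z^i,w^i$ for it. Let $Y_i$ and $W_i$ be the supports of $y^i$ and $w^i$, and put $S_{i+1}=S_i\setminus(Y_i\cup W_i)$. The sets $W_i$ are nonempty and disjoint, so the process ends. Condition \eqref{eq:total} reads
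\begin{equation}\label{eq:peel}
|Y_i|+\sum_{uv}z^i_{uv}\le\pi(W_i).
\end{equation}
Thus $X=\{v_0\}\cup\bigcup_iY_i$ has at most $1+\pi(V)$ nodes. Take $K$ from Lemma~\ref{lem:giant}.

Every node of $K$ lies in some $W_i$. Let $i$ be the first index for which $W_i$ meets $K$, and choose $v\in W_i\cap K$. Then $K\subseteq S_i$. Each partner $u\in K$ of $v$ is joined to $v$ by a path in $G[K]$, and this path avoids $Y_i$. So \eqref{eq:path} gives $z^i_{uv}\ge1$. The left-hand side of \eqref{eq:peel} now exceeds $n/4>\pi(V)$, a contradiction.
\end{proof}

\section{Certifying Every Coalition with One Ordering}\label{sec:order}

From now on the game is arbitrary.

\subsection{Quotas}

Fix an ordering of $V$. Let $K_v$ be the node set of the component that contains $v$ after all nodes earlier than $v$ are deleted from $G$. The {\em quota} of $v$ is
\[
a_v=\min\{c_v,\ d(v,K_v)\}.
\]
The next lemma needs only the two simplest certificates of \cite{BS}, those for ``globally content'' and ``$S$-content'' players.

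\begin{lemma}\label{lem:quota}
Every vector $\pi\ge a$ is binary-certifiable, and hence stable.
\end{lemma}
\begin{proof}
Let $v$ be the earliest member of a coalition $S$, and let $w$ be the indicator vector of $v$. If $a_v=c_v$, take $y=w$ and $z=0$. Otherwise take $y=0$, set $z_{uv}=1$ for the partners $u\in S\cap K_v$ of $v$, and set $z=0$ elsewhere. Every path in $G[S]$ that starts at $v$ stays in $K_v$. So \eqref{eq:path} holds in both cases, and the left-hand side of \eqref{eq:total} is at most $a_v\le\pi_v$.
\end{proof}

It remains to find an ordering whose quotas can be routed. We set up this routing problem in slightly greater generality. A {\em request system} in an induced subgraph $G'$ of $G$ gives each node $v$ of $G'$ a request $q_v\ge0$ and a set $T_v$ of partners in $G'$, called its {\em targets}. We say that $v$ {\em owns} the commodities $uv$ with $u\in T_v$, and we require that no commodity has two owners. A routing in $G'$ {\em meets} the system if it uses only owned commodities and, for each $v$, sends exactly $q_v$ on those owned by $v$. Such a routing has $\pi_v\ge q_v$.

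For a set $Y$ of nodes, let $R_v(Y)$ be the set of targets of $v$ that lie in the same component of $G'-Y$ as $v$. It is empty if $v\in Y$. The {\em shortfall} of $v$ is
\[
\delta_v(Y)=\big(q_v-d(v,R_v(Y))\big)^+.
\]

The {\em system of an ordering} has $G'=G$ and $q_v=a_v$, and $T_v$ is the set of partners of $v$ in $K_v$. A commodity can only be owned by its earlier end, so this is a request system.

\subsection{Optimal Orderings}

\begin{lemma}[Ordering Lemma]\label{lem:order}
Let $p\in\{1,2\}$, and choose an ordering that minimizes $\sum_va_v^p$. Then for every $Y\subseteq V$ its system satisfies
\[
\sum_v\delta_v(Y)\le c(Y)\quad\text{if }p=1,
\qquad\qquad
\sum_va_v\,\delta_v(Y)\le\sum_{u\in Y}c_u^2\quad\text{if }p=2.
\]
\end{lemma}
\begin{proof}
Move $Y$ to the front of the ordering and keep the other nodes in their relative order. Let $K'_v$ and $a'_v$ be the new components and quotas.

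If $v\notin Y$, then $K'_v$ is a connected subset of $K_v\setminus Y$. So every partner of $v$ in $K'_v$ belongs to $R_v(Y)$. Since $R_v(Y)\subseteq K_v$,
\[
a'_v\le\min\{c_v,d(v,R_v(Y))\}=\min\{a_v,d(v,R_v(Y))\}=a_v-\delta_v(Y).
\]
If $v\in Y$, then $a'_v\le c_v$ and $a_v-\delta_v(Y)=0$. By minimality,
\[
\sum_va_v^p\le\sum_v(a'_v)^p\le\sum_v\big(a_v-\delta_v(Y)\big)^p+\sum_{u\in Y}c_u^p.
\]
This is the claim for $p=1$. For $p=2$, use $a^2-(a-\delta)^2\ge a\delta$ for $0\le\delta\le a$.
\end{proof}

\subsection{From Shortfalls to Routings}

Consider a request system in $G'$ and lengths $\lambda_u\ge0$ on its nodes. The length of a path is the sum of the lengths of all its nodes, including its ends. Let $D(u,v)$ be the least length of a $uv$-path in $G'$, or $\infty$ if there is none. In particular $D(v,v)=\lambda_v$. For $r>0$ define
\[
\varphi_\lambda(r)=\sum_v\Big(q_v-d\big(v,\{u\in T_v:D(u,v)\le r\}\big)\Big)^+.
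\]
Call $Y$ an {\em $r$-separator} if $D(u,v)\le r$ for every commodity $uv$ whose ends lie in one component of $G'-Y$. All nodes of $R_v(Y)$ are then within distance $r$ of $v$, so
\begin{equation}\label{eq:sep}
\varphi_\lambda(r)\le\sum_v\delta_v(Y)\qquad\text{for every $r$-separator $Y$.}
\end{equation}

\begin{lemma}\label{lem:dual}
Let $b\ge0$ be a vector on the nodes of $G'$. Suppose that $\int_0^\infty\varphi_\lambda(r)\,dr\le\sum_ub_u\lambda_u$ for all $\lambda\ge0$. Then some routing meets the system with $\load(u)\le b_u$ for all $u$.
\end{lemma}
\begin{proof}
The case $\lambda=0$ shows that each $v$ can reach targets of total demand at least $q_v$. So the routings that meet the system form a nonempty polytope. If none of them has loads at most $b$, then by linear programming duality there is $\lambda\ge0$ such that all of them have $\sum_u\lambda_u\load(u)>\sum_ub_u\lambda_u$.

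Now let each $v$ serve its targets in order of distance, along shortest paths, until it has sent $q_v$. No commodity has two owners, so this routing meets the system. The flow on paths longer than $r$ is exactly $\varphi_\lambda(r)$. Hence $\sum_u\lambda_u\load(u)=\int_0^\infty\varphi_\lambda(r)\,dr$, a contradiction.
\end{proof}

\section{Routing the Quotas with Logarithmic Congestion}\label{sec:log}

Throughout this section the ordering minimizes $\sum_va_v$.

\subsection{Proof of Theorem~\ref{thm:binary}(b)}

\begin{lemma}\label{lem:frac}
If a set $Z$ of $k\ge1$ nodes contains an end of every commodity, then the system of the ordering is met by a routing of congestion at most $2h_k$.
\end{lemma}
\begin{proof}
Fix $\lambda\ge0$. We apply the random partition of \cite{CKR,FRT} to node lengths. Choose a uniformly random permutation of $Z$. For $t>0$, say that $s\in Z$ {\em reaches} $v$ if $D(s,v)-\lambda_v\le t$. The {\em centre} of $v$ is the first node of the permutation that reaches $v$, if there is one. Let $Y_t$ be the set of nodes $v$ that have a centre $s$ with $D(s,v)>t$.

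We claim that $Y_t$ is a $2t$-separator. Let $u,v\notin Y_t$ be adjacent in $G$, and suppose that $u$ has centre $s$. Then $D(s,v)-\lambda_v\le D(s,u)\le t$. So $v$ has a centre, which comes no later than $s$. By symmetry the two centres are equal. A component of $G-Y_t$ that contains both ends of a commodity contains a node of $Z$, and this node reaches itself. Thus all nodes of that component have the same centre and lie within distance $t$ of it. The claim follows.

Now fix $v$, and list $Z$ as $s_1,\dots,s_k$ by nondecreasing distance from $v$. Suppose that $v\in Y_t$ with centre $s_j$. Then $t$ lies in $[D(s_j,v)-\lambda_v,\,D(s_j,v))$, an interval of length $\lambda_v$. Also $s_1,\dots,s_{j-1}$ reach $v$, so $s_j$ precedes all of them in the permutation. This has probability $1/j$. Summing over $j$ gives
\begin{equation}\label{eq:ckr}
\int_0^\infty\Pr[v\in Y_t]\,dt\le h_k\lambda_v.
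\end{equation}
By \eqref{eq:sep} and Lemma~\ref{lem:order}, $\varphi_\lambda(2t)\le c(Y_t)$ for every permutation. Therefore
\[
\int_0^\infty\varphi_\lambda(r)\,dr\le2\int_0^\infty\E\,c(Y_t)\,dt\le2h_k\sum_vc_v\lambda_v,
\]
and Lemma~\ref{lem:dual} applies with $b=2h_kc$.
\end{proof}

Let $f$ be this routing divided by $2h_k$. Then $f$ is feasible and $2h_k\pi(f)\ge a$. By Lemma~\ref{lem:quota}, this completes the proof of Theorem~\ref{thm:binary}.

\subsection{Proof of Theorem~\ref{thm:integral}(b)}

The data are now integers, so the quotas are integers and every $c_u\ge1$. We start with the routing $f$ of Lemma~\ref{lem:frac} for $Z=V$ and apply pipage rounding \cite{AS,HO}.

Let $\psi_u(x)$ be the function that equals $2^{x/c_u}$ at the integers and is linear between consecutive integers. Define
\[
\Psi(f)=\sum_{u\in V}\ \prod_{P\ni u}\psi_u(f_P).
\]
We have $2^{1/c_u}-1\le1/c_u$. So for an integer $j\ge0$ and $\theta\in[0,1]$,
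\[
\psi_u(j+\theta)=2^{j/c_u}\big(1+\theta(2^{1/c_u}-1)\big)\le e^{(j+\theta)/c_u}.
\]
Hence initially $\Psi(f)\le ne^{2h_n}\le e^2n^3$.

While some path has a fractional value, choose two fractional paths $P,Q$ as follows. If some commodity has two fractional paths, take those. Otherwise take two fractional paths with the same owner. They exist because each owner sends an integer amount.

Replace $(f_P,f_Q)$ by $(f_P+\epsilon,f_Q-\epsilon)$, where $\epsilon$ ranges over the largest interval that keeps both values between their current floors and ceilings. On this interval each term of $\Psi$ is either affine in $\epsilon$ or a positive multiple of the product of an increasing and a decreasing affine function. So $\Psi$ is concave in $\epsilon$, and at one of the two endpoints it is no larger than at $\epsilon=0$. Move to that endpoint. The number of fractional paths decreases.

The step preserves the amount sent by each owner. It also respects the demands. In the first case no commodity changes its total. In the second case each affected commodity has just one fractional path. Its new total is then at most the ceiling of its old total, which is at most its demand.

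The process ends with an integral routing that meets the system. It is stable by Lemma~\ref{lem:quota}. Each node satisfies $2^{\load(u)/c_u}\le\Psi(f)\le e^2n^3$, so the congestion is at most $3\log_2n+3$. This completes the proof of Theorem~\ref{thm:integral}.

\section{Routing the Quotas on Single Paths}\label{sec:sqrt}

Throughout this section the ordering minimizes $\sum_va_v^2$. The squares guard against both obstacles in the two-hub example: a large quota that must cross many small nodes, and many small quotas that must cross one node.

\subsection{Separators with a Small Sum of Squares}

The partition of Section~\ref{sec:log} loses a logarithm. We can avoid this loss because we now pay for a separator through a higher power of its capacities.

\begin{lemma}\label{lem:grow}
Let $G'$ be an induced subgraph of $G$ with node lengths $\lambda\ge0$, and let $M=\sum_uc_u^{4/3}\lambda_u$. For every $r>0$ there is an $r$-separator $Y$ of $G'$ with
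\[
\sum_{u\in Y}c_u^2\le(6M/r)^{3/2}.
\]
\end{lemma}
\begin{proof}
Put $\beta_u=c_u^{4/3}$ and $t=r/2$. We remove regions from $G'$ until nothing is left. Choose a node $s$ of the remaining graph, and let $D'$ denote distance in that graph. For $\rho\ge0$ define
\[
U(\rho)=\{u:D'(s,u)\le\rho\},\qquad
C(\rho)=\{u:D'(s,u)-\lambda_u\le\rho<D'(s,u)\},
\]
and let $\mu(\rho)=\int_0^\rho\beta(C(x))\,dx$. The set $U(\rho)\cup C(\rho)$ contains $s$ and every remaining neighbour of $U(\rho)$. A node $u$ lies in $C(x)$ for an interval of values $x$ of length at most $\lambda_u$. Hence
\begin{equation}\label{eq:mu}
\mu(\rho)\le\sum_{u\in U(\rho)\cup C(\rho)}\beta_u\lambda_u\le M.
\end{equation}

There is a $\rho\in(0,t)$ with
\begin{equation}\label{eq:radius}
\beta(C(\rho))\le\frac3t\,M^{1/3}\mu(\rho)^{2/3}.
\end{equation}
Otherwise the continuous piecewise linear function $\mu$ would be positive on $(0,t]$, and $\mu^{1/3}$ would have derivative greater than $M^{1/3}/t$ at all but finitely many points. This would give $\mu(t)>M$, contrary to \eqref{eq:mu}.

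For such a $\rho$, add $C(\rho)$ to $Y$ and remove $U(\rho)\cup C(\rho)$. At the end, every component of $G'-Y$ lies in one of the sets $U(\rho)$. Any two nodes of such a set are within distance $2t=r$ in $G'$, so $Y$ is an $r$-separator. By \eqref{eq:radius}, each region contributes
\[
\sum_{u\in C(\rho)}c_u^2=\sum_{u\in C(\rho)}\beta_u^{3/2}\le\beta(C(\rho))^{3/2}\le(3/t)^{3/2}M^{1/2}\mu(\rho).
\]
The removed sets are disjoint, so by \eqref{eq:mu} the values $\mu(\rho)$ of all regions add up to at most $M$.
\end{proof}

\subsection{Routing One Class of Quotas}

For each $A=2^j$ with $j\in\mathbb Z$, let $V_A=\{v:A\le a_v<2A\}$. We consider only the finitely many nonempty classes. A node $u$ is {\em narrow} for $A$ if $c_u\le A/(2\sqrt n)$.

\begin{lemma}\label{lem:class}
For each class there is a routing $f^A$ that uses only commodities owned by $V_A$ and sends exactly $A/2$ for each owner $v\in V_A$. It avoids the nodes that are narrow for $A$, and its load at every node $u$ is at most
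\[
18\,(n/A)^{1/3}c_u^{4/3}.
\]
\end{lemma}
\begin{proof}
Let $N_A$ be the set of narrow nodes. Then $\sum_{u\in N_A}c_u^2\le A^2/4$. Also $N_A$ is disjoint from $V_A$, because $c_v\ge a_v$. Define a request system in $G'=G-N_A$ in which each $v\in V_A$ has request $A/2$ and targets $T_v\setminus N_A$. All other nodes have request zero and no targets. Write $\delta'$ for its shortfalls, and keep $\delta$ for those of the system of the ordering.

We claim that every set $Y$ of nodes of $G'$ satisfies
\begin{equation}\label{eq:class}
A\sum_{v\in V_A}\delta'_v(Y)\le\sum_{u\in Y}c_u^2.
\end{equation}
This is clear if all $\delta'_v(Y)$ vanish. Whenever $\delta'_v(Y)>0$, we have
\[
\delta_v(Y\cup N_A)=\delta'_v(Y)+a_v-A/2\ge\delta'_v(Y)+A/2.
\]
So if at least one $\delta'_v(Y)$ is positive, Lemma~\ref{lem:order} gives
\[
A\sum_{v\in V_A}\delta'_v(Y)+\frac{A^2}2\le\sum_va_v\,\delta_v(Y\cup N_A)\le\sum_{u\in Y}c_u^2+\frac{A^2}4,
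\]
which proves \eqref{eq:class}.

Now fix lengths $\lambda$ on $G'$, and define $M$ as in Lemma~\ref{lem:grow}. The total request is at most $nA$. Together with \eqref{eq:sep}, \eqref{eq:class} and Lemma~\ref{lem:grow}, this gives
\[
\varphi_\lambda(r)\le\min\big\{nA,\ (6M/r)^{3/2}/A\big\}.
\]
If $M=0$, then $\varphi_\lambda=0$. Otherwise the two bounds agree at $r_0=6M/(nA^2)^{2/3}$, and
\[
\int_0^\infty\varphi_\lambda(r)\,dr\le nAr_0+2nAr_0=18\,(n/A)^{1/3}\sum_uc_u^{4/3}\lambda_u.
\]
Lemma~\ref{lem:dual} gives the routing.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}(b)}

Let $f=\sum_Af^A$. Each commodity is used by at most one class, so $f$ is a routing. It satisfies $\pi_v(f)\ge a_v/4$ for every $v$.

We round $f$ as in \cite{RT}. Independently, each commodity with positive flow chooses one of its paths, with probability proportional to $f_P$, and moves all of its flow onto that path. Payoffs do not change.

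Fix a node $u$ and put $\Lambda=\sqrt n\,c_u$. Let $X_i$ be the load that the $i$th commodity places on $u$ after rounding, and let $X=\sum_iX_i$. A commodity of class $A$ carries at most $A/2$. It can use $u$ only if $u$ is not narrow for $A$, that is, only if $A<2\Lambda$. Hence $X_i\in[0,\Lambda]$.

The mean of $X$ is the load of $f$ at $u$. The classes with $A\le c_u/\sqrt n$ have at most $n$ members altogether, so they send at most $\Lambda/2$ in total. For the other classes we use Lemma~\ref{lem:class} and sum a geometric series:
\[
\E X\le\frac\Lambda2+18\,n^{1/3}c_u^{4/3}\sum_{A>c_u/\sqrt n}A^{-1/3}
\le\frac\Lambda2+\frac{18\,\Lambda}{1-2^{-1/3}}\le90\Lambda.
\]
A commodity of class $A$ has $\E X_i^2\le(A/2)\,\E X_i$. Therefore
\[
\sum_i\E X_i^2\le9\,n^{1/3}c_u^{4/3}\sum_{A<2\Lambda}A^{2/3}
\le\frac{9\cdot2^{2/3}}{1-2^{-2/3}}\,n^{2/3}c_u^2\le40\,\Lambda^2n^{-1/3}.
\]
Lemma~\ref{lem:bennett} with $x=110\Lambda$ now gives
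\[
\Pr[X\ge200\Lambda]\le\Big(\frac{40e}{110}\,n^{-1/3}\Big)^{110}<\frac1n.
\]
By a union bound over the nodes, some outcome has congestion at most $200\sqrt n$. Dividing it by $200\sqrt n$ gives a single-path feasible flow $g$ with $800\sqrt n\,\pi(g)\ge a$. By Lemma~\ref{lem:quota}, $g$ is in the $800\sqrt n$-core. This completes the proof of Theorem~\ref{thm:single}.

\section{Conclusion}

Three features of greedy routing are free on paths and spiders, and each has a tight worst-case cost on general graphs. Single paths cost a factor $\Theta(\sqrt n)$ in stability. Integrality, for integer data, costs a factor $\Theta(\log n)$ in capacity. Binary certificates prove stability only up to a factor $\Theta(\log n)$. A method that reaches the core of every game must therefore split commodities and use fractional values, and it cannot be analysed by binary certificates alone.

Our upper bounds use an optimal ordering, which we have not shown how to find in polynomial time. Our logarithmic lower bounds use expanders, and we do not know whether constant congestion suffices for stable integral routings in planar graphs. It would also be interesting to decide whether every game on a tree with integer data has an integral flow in its core.

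\end{document}
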